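# Maximum Trip Covering with a Fixed Number of Facilities: Faster Exact Algorithms on Networks and Segments

Claude

*Autonomous unpublished manuscript*

**Abstract** A high-speed network with $M$ straight edges lies in the Euclidean plane, together with $N$ weighted origin-destination pairs. We seek $m$ entry and exit points that maximize the weight of the pairs whose fastest route through these points meets an acceptance level below the direct travel time. Körner, Mesa, Perea, Schöbel and Scholz solved the case $m=2$ on a tree in $O(M^2N^3)$ time. For every fixed $m\ge2$ and every connected network, we give a finite dominating set of size $O(M^mN^m)$ and an $O(M^mN^m\log(MN))$ algorithm. A dominating set that is independent of the weights needs $\Omega(N^m)$ points in the worst case, even on a segment. Nevertheless, we solve the problem on a segment exactly in expected time $O(N^{(1-\delta)m+3})$, for a very small absolute constant $\delta>0$. Algebraic operations of bounded size have unit cost, and constant factors depend on $m$.

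**Keywords** Location · Trip covering · Finite dominating set · Exact algorithms

## 1 Introduction

In most covering models a customer is served once a facility is close enough. Trip covering is different, because a traveler needs one facility to enter a transportation system and another to leave it. For example, a new station on a high-speed railway attracts a passenger only if some second station makes the whole journey competitive with the road. The positions of the facilities therefore constrain each other, and an optimal solution may be determined by a long cycle of such constraints.

Körner, Mesa, Perea, Schöbel and Scholz [9] introduced the continuous model studied here. Their main result is a finite dominating set for two facilities on a tree with $M$ edges. It gives an $O(M^2N^3)$ algorithm for $N$ origin-destination pairs (O/D pairs). For more facilities they consider a segment and propose a branch-and-bound method with no running time bound.

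López-de-los-Mozos, Mesa and Schöbel [11] treat one or two facilities on general networks. They subdivide the edges at bottleneck points and discretize the problem on every pair of pieces. The addition of one station to a tree, with stopping times, is studied in [10]. We know of no bound in this literature for $m\ge3$. General algorithms for enumerating sign conditions [2] would give $O(M^mN^{m+1})$.

We prove the following for every fixed $m\ge2$, when edges are straight and travelers use their fastest pair of facilities. The model of computation is given in Section 2.

- On every connected network the problem can be solved in $O(M^mN^m\log(MN))$ time. For two facilities on a tree the time is $O(M^2N^2\log N)$.
- On a segment, the worst-case size of a smallest dominating set that is independent of the traffic is $\Theta(N^m)$.
- On a segment, the problem can be solved exactly in expected time $O(N^{(1-\delta)m+3})$, where $\delta>0$ does not depend on $m$. For large $m$, this is faster in the worst case than reading any such dominating set.

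Several ingredients have earlier sources. Convex level sets come from [9], and their unions over alternative routes appear in [11]. The paths and cycles of Section 3 are nonlinear analogues of those of Shostak [16]. Sweeping along boundary curves is a classical covering technique [7].

The reduction of a discrete problem to a triangle problem is due to Nešetřil and Poljak [13]; see also Williams [17]. Geometric partitions are combined with matrix products in [3, 12]. We also use sampling in the manner of Clarkson and Shor [6] and a theorem of Sharir and Zahl [15], which has other algorithmic applications in [4]. The new step is to carry out the triangle reduction for continuous positions, each of which may depend on all $m$ active constraints.

Section 2 sets up the model. Section 3 treats general networks and proves the lower bound. Section 4 develops the faster method for segments, and Section 5 discusses what remains open.

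## 2 Problem Formulation and Notation

The data are as follows.

- $\mathcal N$ is a connected network in the plane with $M$ edges. Every edge is a straight segment and has its Euclidean length. The shortest-path distance is $d(\cdot,\cdot)$, and $\alpha\in(0,1)$ is the speed factor.
- There are $N\ge2$ O/D pairs $(A_i,A_j)$ of points in the plane. Each has traffic $t_{ij}\ge0$ and an acceptance level $0\le d_{ij}<\|A_i-A_j\|$, where the norm is Euclidean.
- The travel time with entry point $X$ and exit point $Y$ is
$$h_{ij}(X,Y)=\|A_i-X\|+\alpha\,d(X,Y)+\|Y-A_j\|.$$

**Definition 1** The facilities $\mathcal X=(X_1,\dots,X_m)\in\mathcal N^m$ *cover* $(i,j)$ if $h_{ij}(X_k,X_l)\le d_{ij}$ for some $k,l$. The total traffic of the covered pairs is $F(\mathcal X)$.

The triangle inequality forces $k\ne l$. This is the minimal overall distance rule of [9]. For $m=2$ it is equivalent to the nearest-facility rule [9, Lemma 1].

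**OD-pair location problem.** Maximize $F(\mathcal X)$ over $\mathcal X\in\mathcal N^m$.

By a *finite dominating set* (FDS) we mean a finite subset of $\mathcal N^m$ that contains an optimal solution for every choice of the $t_{ij}\ge0$. The candidate sets of [9] are likewise built without reference to the traffic.

Throughout, $m\ge2$ is fixed. Constant factors may depend on $m$, but exponents written as $O(1)$ are absolute. A semialgebraic set or function is *simple* if the number and degrees of its defining polynomials are bounded in terms of $m$. We use the real RAM in which an algebraic operation on a bounded number of simple objects takes constant time, as the intersection of two level curves does in [9]. No general position is assumed.

A *valley function* is a convex function $u:\mathbb R\to\mathbb R$ that tends to $+\infty$ in both directions and is constant on no interval. It has a unique minimizer $\mu_u$. A *level set* is a nonempty set
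$$\{(x,y):u(x)+v(y)\le d\}$$
with valley functions $u,v$. It is compact and convex.

**Lemma 1** *Let $X(x)$ and $Y(y)$ parametrize edges $e$ and $e'$ by arc length. On their parameter ranges, $h_{ij}(X(x),Y(y))\le d_{ij}$ describes a union of at most five simple level sets.*

*If $\mathcal N$ is a segment and $(i,j)$ can be covered, then, after possibly exchanging $i$ and $j$, the condition is $u_i(x)+v_j(y)\le d_{ij}$, where*
$$u_i(x)=\|A_i-X(x)\|-\alpha x,\qquad v_j(y)=\|A_j-X(y)\|+\alpha y.$$

*Proof* Extend the parametrizations to whole lines. Since $\alpha<1$, the functions $\|A-X(x)\|\pm\alpha x$ are valley functions. There are four routes that leave $e$ and enter $e'$ through prescribed end points. Each has length $\pm x\pm y+\text{const}$ and gives a level set or the empty set.

If $e=e'$, there is also the route of length $|x-y|$. It gives a convex set $K\subset\mathbb R^2$, which misses the diagonal because $d_{ij}<\|A_i-A_j\|$. If $K$ is nonempty, it lies on one side of the diagonal, say $y>x$. Replacing $|x-y|$ by $y-x$ gives a convex set $K'\supseteq K$ that also misses the diagonal. Hence $K'$ lies in $y>x$, and $K'=K$. The side $y<x$ corresponds to exchanging $i$ and $j$. On a segment only this route is needed. □

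The boundary of a level set consists of four *arcs*
$$\{(x,y):u(x)+v(y)=d,\ \ \sigma(x-\mu_u)\ge0,\ \ \tau(y-\mu_v)\ge0\},\qquad\sigma,\tau\in\{-1,1\}.$$
We call $\sigma$ and $\tau$ the *signs* of $x$ and $y$ in the arc. On an arc, $-\tau y$ is a continuous, strictly increasing, convex function of $\sigma x$. Its domain is a compact interval, possibly a single point. The same holds with the variables exchanged.

## 3 The Scheme Method for $m$ facilities on a network

### 3.1 A finite dominating set

Assign each facility to an edge, which can be done in $M^m$ ways. The solutions then form a box $B$ with coordinates $x_1,\dots,x_m$. Lemma 1 provides $O(N)$ level sets, each constraining two coordinates. The *anchors* of $k$ are the end points of the range of $x_k$ and the extreme values of $x_k$ on each level set that involves it.

**Definition 2** A *scheme* gives every index $k$ a *label*. A label is either an anchor of $k$, or a *parent* $\pi(k)\ne k$ together with an arc of a level set in the variables $x_{\pi(k)},x_k$. Every cycle of $\pi$ has one distinguished index, its *junction*. At every other index of the cycle, the two arcs of the cycle must have opposite signs.

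A point $x\in B$ *follows* the scheme if, for every $k$, either $x_k$ equals its anchor or $(x_{\pi(k)},x_k)$ lies on its arc.

Consider a cycle $k_0,k_1,\dots,k_\ell=k_0$ with junction $k_0$ and $\pi(k_p)=k_{p-1}$. For $p<\ell$, let $\xi_p$ be $x_{k_p}$ times its sign in the arc of $k_{p+1}$. Let $\xi_\ell$ be $-x_{k_\ell}$ times its sign in the arc of $k_\ell$. By the sign condition, the arcs of the cycle take the form
$$\xi_p=\varphi_p(\xi_{p-1})\quad(1\le p\le\ell),\qquad\xi_\ell=\pm\xi_0,\tag{1}$$
with every $\varphi_p$ strictly increasing and convex. Thus $\xi_0$ is a zero of the convex function
$$s\mapsto\varphi_\ell\circ\dots\circ\varphi_1(s)\mp s.\tag{2}$$

A *candidate* is a point that follows a scheme and for which, on every cycle, $\xi_0$ is the smallest or the largest zero of (2). A box has $O(N^m)$ schemes, and each has at most $2^m$ candidates.

**Theorem 1** *The candidates form an FDS of size $O(M^mN^m)$.*

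*Proof* Take an optimal solution and its box $B$. For each covered pair, select one level set that certifies the coverage. The points of $B$ satisfying the selected constraints form a nonempty compact convex set $P$ of optimal solutions. Let $x^*$ be its lexicographically smallest point. We label the indices in stages so that $x^*$ becomes a candidate.

Suppose that $k$ is unlabeled and that $x_k^*$ is an anchor, or that a selected constraint tight at $x^*$ joins $k$ to a labeled index. Then we label $k$ accordingly, which creates no cycle. If no such step applies, let $k$ be the smallest unlabeled index. It suffices to find a suitable cycle among the unlabeled indices.

A tight selected constraint $u(x_l)+v(x_{l'})\le d$ with one unlabeled variable now has two. Neither value is an anchor, so $x_l^*\ne\mu_u$ and $x_{l'}^*\ne\mu_v$. The point is therefore interior to a single arc, with signs $\sigma,\tau$. Relax the constraint by replacing $u$ with its minimum value wherever $\sigma(x_l-\mu_u)<0$, and likewise for $v$. The relaxed constraint is convex and agrees with the original near $x^*$. It becomes strict if, starting from $x^*$, we decrease $\sigma x_l$ or $\tau x_{l'}$.

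Consider these relaxed constraints together with $x_k<x_k^*$, in which $x_k$ is given the sign $+1$. This system is infeasible. Otherwise, a small step from $x^*$ toward a solution, with the labeled coordinates unchanged, would give a lexicographically smaller point of $P$. Let $\mathcal U$ be a minimal infeasible subsystem and let $m'$ be the number of its variables. It contains $x_k<x_k^*$.

*Every variable of $\mathcal U$ occurs with both signs.* Suppose that $x_l$ occurs only with sign $\sigma$. By minimality, the constraints without $x_l$ have a solution $y$. By convexity, we may take $y$ arbitrarily close to $x^*$. The constraints containing $x_l$ hold strictly at $x^*-\sigma e_l$, where $e_l$ is the unit vector. Hence $y-\sigma e_l$ solves $\mathcal U$, a contradiction.

Let $\mathcal U$ have $q$ two-variable constraints. Helly's theorem gives $q+1\le m'+1$, and counting occurrences gives $2q+1\ge2m'$. Thus $q=m'$, one variable occurs three times, and all others occur twice.

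The multigraph of these $q$ constraints is connected by minimality, and only $k$ can be a leaf. So it is a cycle with a path, possibly of length zero, leading to $k$. The path is attached at the variable that occurs three times, which we take as the junction. At the other indices of the cycle, the two signs are opposite.

Finally, suppose that the value of $\xi_0$ at $x^*$ is neither the smallest nor the largest zero of (2). By convexity, (2) then vanishes near that value. We can move $\xi_0$ in either direction and follow the arcs around the cycle and along the path. All $q$ constraints stay tight, and $x_k$ changes strictly monotonically. One direction solves $\mathcal U$, a contradiction. We may therefore label the cycle and continue. □

### 3.2 Searching the candidates

Evaluating every candidate separately would cost an additional factor $N$. We avoid this by leaving one label open.

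**Algorithm 1 (Sweep algorithm on a network)**

*Input:* An instance of the OD-pair location problem.

1. Compute the distances between all vertices of $\mathcal N$.
2. Enumerate the boxes, an index $k_0$, and labels for the other $m-1$ indices as in Definition 2. For each cycle, choose the smallest or the largest zero of (2).
3. For each choice, put $x_{k_0}=s$ and obtain the other coordinates from their labels. This gives a curve $x(s)$, which we restrict to $B$.
4. Find the intervals of $s$ on which each O/D pair is covered. Sort their end points and sweep to maximize $F(x(s))$.

*Output:* The best solution found.

**Theorem 2** *For fixed $m\ge2$, Algorithm 1 solves the OD-pair location problem in $O(M^mN^m\log(MN))$ time. On a tree it takes $O(M^mN^m\log N)$ time.*

*Proof* Every scheme has an anchored index or a junction. Deleting the label of that index gives a choice in Step 2, so every candidate lies on one of the curves. Correctness follows from Theorem 1.

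There are $O(M^mN^{m-1})$ curves, and each is simple. On each curve, an O/D pair is covered on $O(1)$ intervals, so Step 4 takes $O(N\log N)$ time. Step 1 takes $O(M^2\log(2M))$ time in general and $O(M^2)$ on a tree. □

### 3.3 A lower bound

**Theorem 3** *For every fixed $m\ge2$, every $\alpha\in(0,1)$ and all large even $N$, there is an instance on a segment for which every FDS has $\Omega(N^m)$ points.*

*Proof* Put $\nu=N/2$ and $\kappa=\alpha/\sqrt{1-\alpha^2}$. Choose $h>0$ so small that $\eta=(\nu h)^2<(1-\alpha)h/2$. For large $L$, take the points
$$A_i=(ih,0),\quad A_i'=(L+ih,0)\quad(1\le i\le\nu),\qquad P=(-\kappa,1),\quad Q=(L+\kappa,1).$$
The network is a segment of the horizontal axis containing all their projections. In the notation of Lemma 1, $u_P$ is minimized at $0$ and $v_Q$ at $L$. Both have second derivative at most $1$.

The O/D pairs are $(A_i,Q)$ and $(P,A_i')$, with respective acceptance levels
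$$u_{A_i}(ih)+v_Q(L)+\eta\qquad\text{and}\qquad u_P(0)+v_{A_i'}(L+ih)+\eta.$$
These differ from $\alpha L$ by amounts independent of $L$, so they are admissible for large $L$.

If $(A_i,Q)$ is covered with entry $x$, then
$$(1-\alpha)|x-ih|\le u_{A_i}(x)-u_{A_i}(ih)\le\eta.$$
So a facility lies at distance less than $h/2$ from $A_i$. The same holds for $(P,A_i')$ and $A_i'$. Hence no solution covers more than $m$ pairs.

Conversely, take any $m$ pairs that include both kinds. Facilities at the corresponding points $A_i,A_i'$ cover all of them, by the bound on the second derivatives. Give these pairs traffic $1$ and the others traffic $0$. An FDS must then contain a point that covers exactly these pairs. Its size is therefore at least $\binom{2\nu}{m}-2\binom{\nu}{m}=\Omega(N^m)$. □

## 4 The Triangle Method for $m$ facilities on a line segment

We now take $\mathcal N=[0,L]\times\{0\}$. The idea is to leave the labels of three groups of facilities open and to optimize over them as a maximum-weight triangle problem.

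There are two obstacles. The groups may lie on one cycle, whose equation couples all three. Also, a traveler may choose among facilities from all three groups. Sections 4.2 and 4.3 deal with these in turn.

### 4.1 Tools

We use four known results.

- **(T1)** The $(\min,+)$-product of two real $n\times n$ matrices has a Las Vegas algorithm with expected time $O(n^{2.998})$ [1, Theorem 2]. So does finding a maximum-weight triangle in a tripartite graph with $n$ vertices per part.
- **(T2)** Given $n$ simple planar sets and $\rho\ge2$, the plane can be partitioned in expected time $O(n\rho^{O(1)})$ into $O(\rho^{O(1)})$ simple cells, each crossed by at most $n/\rho$ of the sets. A set *crosses* a cell if it meets the cell without containing it. This follows from the $\varepsilon$-net theorem [8], applied to a cylindrical decomposition adapted to a random sample of $O(\rho\log\rho)$ sets.
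- **(T3)** Any $n$ algebraic plane curves of degree at most $D$, no two with a common component, can be cut into $O_D(n^{3/2}\log^{c(D)}n)$ Jordan arcs, any two of which meet at most once [15, Theorem 1.1].
- **(T4)** The lower or upper envelope of $n$ simple, partially defined functions of one variable can be computed in $O(n\log^2n)$ time [14].

None of the powers of $n$ or $\rho$ here depends on the degrees. This matters because our degrees grow with $m$.

Let $\Lambda_1,\Lambda_2,\Lambda_3$ be finite sets. A *test* on triples $(a,b,c)\in\Lambda_1\times\Lambda_2\times\Lambda_3$ asks whether a planar point, determined by one of the three pairs, lies in a simple set determined by another pair.

We write $\theta+0$ and $\theta-0$ for parameters immediately to the right and left of $\theta$. The point in a test may also be the position of a simple curve at such a parameter. Like an ordinary point, this position lies in exactly one cell of any finite semialgebraic partition.

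**Lemma 2** *Given an absolutely bounded number of tests and $\rho\ge2$, the triples can be partitioned into a list of $O(|\Lambda_1||\Lambda_2||\Lambda_3|/\rho)$ exceptions and $O(\rho^{O(1)})$ classes on which all outcomes are constant. Each class is defined by separate conditions on the pairs used by the tests. The expected time is the length of the list plus $O(\rho^{O(1)})$ times the number of these pairs.*

*Proof* Consider a test $P(a,b)\in S(b,c)$; the other forms are symmetric. For each $b$, apply (T2) to the sets $S(b,c)$, number the cells, and locate every $P(a,b)$. List $(a,b,c)$ if $S(b,c)$ crosses the cell of $P(a,b)$. This lists at most $|\Lambda_3|/\rho$ triples for each $(a,b)$.

Classify the other triples by the cell number and the outcome. That $P(a,b)$ lies in cell number $p$ is a condition on $(a,b)$. That this cell lies inside, or outside, $S(b,c)$ is a condition on $(b,c)$. Take the common refinement over all tests. □

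### 4.2 Triangles subject to an equation

**Definition 3** A *closure system* of size $n$ consists of nonempty sets $\Lambda_1,\Lambda_2,\Lambda_3$ with at most $n$ elements each, and of functions $y_a,f_b,z_c$ indexed by them. These are simple continuous functions on compact intervals. Every $y_a$ is monotone, and every $f_b$ and $z_c$ is strictly monotone. On their natural domains, put
$$g_{ab}=f_b\circ y_a,\qquad\Delta_{abc}=g_{ab}-z_c.$$
The system has *cycle type* if all $g_{ab}$ are convex and all $z_c$ are concave. It has *path type* if all $y_a$ are constant.

We will detect zeros of $\Delta_{abc}$ through its signs at parameters that depend on only two of $a,b,c$. In the cycle type this can fail, because the interval
$$J_{abc}=\{s:\Delta_{abc}(s)\le0\}$$
may contain none of these parameters. Given finite sets of *marks* $\Sigma_{ab},\Sigma_{bc}\subset\mathbb R$, call $(a,b,c)$ *missed* if $J_{abc}$ is nonempty and disjoint from $\Sigma_{ab}\cup\Sigma_{bc}$.

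**Lemma 3** *For a closure system of cycle type and an integer $r\ge2$, one can choose $O(r)$ marks per pair so that the expected number of missed triples is $O(n^3r^{-1/3})$. The marks and all missed triples can be computed in expected time $O(n^3r^{-1/10}+r^{O(1)}n^2)$.*

*Proof* We treat each $b$ separately. First put into $\Sigma_{ab}$ a bounded number of points, including the ends of the domain, that split $g_{ab}$ into analytic pieces. Do the same with $\Sigma_{bc}$ and $z_c$.

Next draw $r$ elements from each of $\Lambda_1$ and $\Lambda_3$, uniformly and independently. For every sampled $c'$, add the left end of $J_{abc'}$ to $\Sigma_{ab}$. For every sampled $a'$, add the left end of $J_{a'bc}$ to $\Sigma_{bc}$. Empty intervals are ignored.

*Counting the missed triples.* Draw $a_0,\dots,a_r$ and $c_0,\dots,c_r$ uniformly and independently, and write $J_{pq}=J_{a_pbc_q}$. Call $(p,q)$ *isolated* if $(a_p,b,c_q)$ is missed when the other $2r$ elements serve as the sample. By symmetry, the expected fraction of missed pairs $(a,c)$ is the expected number of isolated pairs divided by $(r+1)^2$. We bound that number for every draw.

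If two intervals meet, one contains the left end of the other. So the intervals of isolated pairs with a common $p$, or with a common $q$, are pairwise disjoint. Each also lies in the interior of an analytic piece of both its functions.

Lower each $g_{a_pb}$ and raise each $z_{c_q}$ by its own small positive constant. The interval of an isolated pair grows slightly. It now has positive length, and the two graphs meet at both its ends. For sufficiently small shifts, the disjointness and the containment in analytic pieces persist.

Every analytic piece lies on an irreducible algebraic curve of bounded degree. Such a curve is not invariant under a nonzero vertical translation, since it would then contain a vertical line. For generic shifts, therefore, no curve serves two of the $2r+2$ functions.

Apply (T3) to these $O(r)$ distinct curves. Over the interval of an isolated pair, one of the two graphs must be cut, since otherwise two Jordan arcs would meet twice. By disjointness, each cut serves at most one isolated pair. So there are $O(r^{3/2}\log^{c(D)}r)=O(r^{5/3})$ isolated pairs. The expected number of missed pairs $(a,c)$ is thus $O(n^2r^{-1/3})$.

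*Listing the missed triples.* Split every graph at its own marks into open pieces. This gives $O(nr)$ pieces of the $g_{ab}$ and $O(nr)$ pieces of the $z_c$. Call two pieces, one of each kind, *critical* if their domains overlap in an interval $(\theta,\theta')$ and their difference $\Delta$ satisfies
$$\Delta(\theta+0)>0,\quad\Delta'(\theta+0)<0,\qquad\Delta(\theta'-0)>0,\quad\Delta'(\theta'-0)>0.$$
By convexity, each $(a,c)$ has at most one critical pair of pieces. Moreover, $(a,b,c)$ is missed exactly when it has a critical pair with $\Delta\le0$ somewhere on the overlap.

Criticality is decided by an absolutely bounded number of tests. At each end of either piece, we compare its position, value and derivative with the domain, graph and derivative graph of the other piece. Apply Lemma 2 to the two families of pieces, with a singleton as the middle set and $\rho=r^3$. We examine the $O(n^2/r)$ exceptions directly. The classes are products $Y\times Z$, and the critical classes have total size at most $n^2$.

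In each critical class, divide $Y$ and $Z$ into groups of $\lceil r^{1/9}\rceil$ pieces, with at most one smaller group on each side. A pair of groups contains a missed pair exactly when the lower envelope of the first is somewhere at or below the upper envelope of the second. By (T4), checking all pairs of groups costs
$$O(n^2r^{-1/9}\log^2r+r^{O(1)}n).$$
We search a pair of groups exhaustively only if it contains a missed pair. The expected cost of these searches is $O(n^2r^{-1/3}r^{2/9})$. Summing over $b$ proves the lemma. □

In the next lemma, a step function may take its own value at each breakpoint. Its *steps* are the breakpoints and the open intervals into which they divide $\mathbb R$.

**Lemma 4** *There is an absolute constant $\varepsilon\in(0,0.002]$ with the following property. Take a closure system of either type and step functions $w_{ab},w_{bc},w_{ac}:\mathbb R\to\mathbb R\cup\{-\infty\}$, each with at most $\lambda\ge1$ breakpoints. Then*
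$$\max\{w_{ab}(s)+w_{bc}(s)+w_{ac}(s):\ \Delta_{abc}(s)=0\},$$
*taken over all $a,b,c,s$, can be found with a maximizer in expected time $O(\lambda^3n^{3-\varepsilon})$.*

*Proof* Set $w_{ab}=-\infty$ outside the domain of $g_{ab}$. Do the same for $w_{bc}$ outside the domain of $f_b^{-1}\circ z_c$, and for $w_{ac}$ outside the common domain of $y_a$ and $z_c$. No value at a zero changes.

For the cycle type, apply Lemma 3 and solve each missed triple directly in $O(\lambda)$ time. Then add the marks to the breakpoints of $w_{ab}$ and $w_{bc}$.

Number the $O(\lambda+r)$ steps of each function. For every choice of three numbers, let $I_{ab},I_{bc},I_{ac}$ be the steps with those numbers. Each pair gets the value on its step as an edge weight. Delete the pair if the step does not exist or has value $-\infty$. Put $I=I_{ab}\cap I_{bc}\cap I_{ac}$, and *accept* $(a,b,c)$ if either

- $I$ is a point at which $\Delta_{abc}=0$, or
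- $I=(\theta,\theta')$ is nonempty, and $\Delta_{abc}$ does not have the same nonzero sign at $\theta+0$ and $\theta'-0$.

An accepted triple has a zero in $I$, by continuity. Conversely, suppose that a triple has a zero in $I$ and is not accepted. Then $I$ is open and the signs at its ends are equal and nonzero. This is impossible for the path type, where $\Delta_{abc}$ is monotone. For the cycle type, convexity forces both signs to be positive, so $J_{abc}\subset I$. As $I$ contains no marks, the triple is missed and has already been solved.

It remains to find the heaviest accepted triangle. Acceptance depends on the order of the ends of the three steps and on the signs of $\Delta_{abc}$ there. Comparing two ends is a test. At an end $s$ of $I$, the sign is also given by tests:

- if $s$ is an end of $I_{ab}$, compare $(s,g_{ab}(s))$ with the graph of $z_c$;
- if $s$ is an end of $I_{bc}$, compare $(s,f_b^{-1}(z_c(s)))$ with the graph of $y_a$, reversing the sides when $f_b$ decreases;
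- if $s$ is an end of $I_{ac}$, compare $(y_a(s),z_c(s))$ with the graph of $f_b$.

Here the ends of an open step are read as $\theta+0$ and $\theta'-0$.

Apply Lemma 2 with $\rho=r^4$. Examine the exceptions directly, and apply (T1) to each accepted class. There are $O(\lambda^3r^3)$ choices of step numbers, so the total expected time is
$$O\big(\lambda^3(n^3r^{-1/10}+r^{O(1)}n^{2.998})\big).$$
Taking $r$ to be a sufficiently small absolute power of $n$ completes the proof. □

### 4.3 Splitting the facilities

Discard the O/D pairs that cannot be covered, and orient the others as in Lemma 1. We first show that a traveler's choice can be expressed through neighboring facilities only.

For a valley function $u$, put $E_0^u=1$ and $E_m^u=0$. For $1\le k<m$, put $E_k^u=1$ if $x_{k+1}\le\mu_u$ or $u(x_{k+1})<u(x_k)$, and $E_k^u=0$ otherwise.

**Lemma 5** *If $0\le x_1\le\dots\le x_m\le L$, then*
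$$F(x)=\sum_{(i,j)}t_{ij}\sum_{k,l=1}^m\big(E_{k-1}^{u_i}-E_k^{u_i}\big)\big(E_{l-1}^{v_j}-E_l^{v_j}\big)\,\mathbf 1\big[u_i(x_k)+v_j(x_l)\le d_{ij}\big].\tag{3}$$

*Proof* Let $p$ be the number of coordinates that are at most $\mu_u$. Then $E_k^u=1$ for $k<p$ and $E_k^u=0$ for $k>p$. The minimum of $u(x_k)$ is attained at $p$ or $p+1$. If both indices exist, $E_p^u=1$ exactly when $p+1$ is strictly better.

Hence $E_{k-1}^u-E_k^u$ equals $1$ at one minimizing index and $0$ elsewhere. By Lemma 1, the pair $(i,j)$ is covered exactly when $\min_ku_i(x_k)+\min_lv_j(x_l)\le d_{ij}$. □

We next choose three groups with few neighboring facilities in different groups. The *ancestors* of $k$ in a scheme are $k,\pi(k),\pi^2(k),\dots$, and $k$ is a *descendant* of each of them. A *chain* is a sequence $k_0,\dots,k_\ell$ with $\pi(k_p)=k_{p-1}$ of one of two kinds. Either it is a full cycle starting at its junction, or none of $k_1,\dots,k_\ell$ lies on a cycle.

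**Lemma 6** *There are absolute constants $\gamma>0$ and $m_0$ with the following property. For $m\ge m_0$, the parent map and junctions of a scheme determine an integer $T\ge\gamma m$, disjoint index sets $V_1,V_2,V_3$, and subsets $U_i\subseteq V_i$ of size $T$. At most $\varepsilon T/4$ of the pairs $\{k,k+1\}$ meet two of the $V_i$, and one of the following holds.*

1. *Each $V_i$ contains all descendants of its elements.*
2. *The sets $U_1,U_2,U_3$ are, in this order, runs of consecutive terms of $k_1,\dots,k_\ell$ for some chain. The set $V_i$ consists of the indices whose first ancestor in $\{k_1,\dots,k_\ell\}$ belongs to $U_i$.*

*Proof* Among $H\ge3$ disjoint index sets, choose three at random. The expected number of pairs $\{k,k+1\}$ meeting two of them is at most
$$\frac{6m}{H(H-1)}\le\frac{12m}{H^2}.$$
It therefore suffices to find $H$ sets of the required form with $12m/H^2\le\varepsilon T/4$. Put
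$$K=\lceil200/\varepsilon\rceil,\qquad\eta=\frac1{64K},\qquad K'=\lceil100/(\varepsilon\eta)\rceil,$$
and let $m$ be large in terms of these constants.

Suppose that some index has at least $2\eta m+1$ ancestors. They form a path ending at an anchor or a cycle, so there is a chain with $\ell\ge\eta m$. Take $H=K'$ disjoint runs of length $T=\lfloor\eta m/K'\rfloor\ge\eta m/(2K')$. The required inequality holds, and we obtain case 2.

Otherwise put $T=\lceil m/(4K)\rceil$, and call an index *heavy* if it has more than $T$ descendants. The descendant sets of any two indices are nested or disjoint. So the heavy indices have at most $4K$ minimal descendant sets. Choose one index generating each of them. Every heavy index is an ancestor of a chosen one, so at most $4K(2\eta m+1)\le m/4$ indices are heavy.

The remaining indices are partitioned by their maximal descendant sets, each of size at most $T$. Since $2TK\le3m/4$, we can greedily form $H=K$ disjoint unions of these sets, with sizes between $T$ and $2T$. The required inequality again holds. Choosing $T$ indices in each union gives case 1. □

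The *shape* of a candidate records the parent map, the signs of the arcs, the junctions, and the choice of smallest or largest zero on each cycle. The number of shapes depends only on $m$. We call a pair $\{k,k+1\}$ *split* if it meets two of the $V_i$.

**Algorithm 2 (Triangle algorithm on a segment)**

*Input:* An instance on $[0,L]$. If $m<m_0$, use Algorithm 1 instead.

1. For each shape, compute the sets $U_i,V_i$ of Lemma 6.
2. Enumerate the labels of all indices outside $U_1\cup U_2\cup U_3$, consistently with the shape.
3. For each split pair $\{k,k+1\}$, enumerate the possible vectors of values $(E_k^{u_i},E_k^{v_j})_{(i,j)}$.
4. For each combination, let $\Lambda_i$ be the set of labelings of $U_i$ consistent with the shape. Optimize over $\Lambda_1\times\Lambda_2\times\Lambda_3$ by (T1) or Lemma 4, as described in the proof below.

*Output:* The best solution found.

**Theorem 4** *There is an absolute constant $\delta>0$ such that, for every fixed $m\ge2$, Algorithm 2 solves the OD-pair location problem on a segment in expected time*
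$$O\big(N^{(1-\delta)m+3}\big).$$
*The traffic may be any nonnegative real numbers, and the output is always optimal.*

*Proof* Let $m\ge m_0$, and fix the choices of Steps 1–3.

*The objective.* Expand the products in (3), and replace the values $E_k$ of split pairs by those chosen in Step 3. Add a penalty $-\infty$ for each split pair whose chosen vector is wrong. Also add $-\infty$ for each violated condition $0\le x_k\le x_{k+1}\le L$. The resulting function $G$ has $O(N)$ terms, and it equals $F$ wherever it is finite.

The entry part of a term involves either $x_k$ alone or the two variables of a pair that is not split. It therefore meets at most one $V_i$, and the same holds for the exit part. Each penalty involves two variables. So no term meets all three sets, and we can write
$$G=G_{12}+G_{23}+G_{13},$$
where $G_{12}$ has no variable in $V_3$, and similarly for the other two.

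*Case 1 of Lemma 6.* An index outside $V_3$ has no ancestor in $V_3$. Its position is thus determined by the shape, the fixed labels and $(a,b)\in\Lambda_1\times\Lambda_2$. Give $(a,b)$ the weight $G_{12}$, or $-\infty$ if one of these positions is undefined. Treat the other pairs likewise. Step 4 is then a maximum-weight triangle problem, and (T1) applies.

*Case 2 of Lemma 6.* If the chain is a cycle, use the notation of (1) and put $s=\xi_0$. On this cycle we allow every zero of (2).

If the chain is a path, put $\xi_p=x_{k_p}$ and let $\varphi_p$ be the strictly monotone map given by the arc of $k_p$. Then $\xi_0$ is determined by the shape and the fixed labels, and we put $s=\xi_\ell\in[0,L]$.

In both cases, $\xi_0$ and $\xi_\ell$ are known functions of $s$. Write $U_2=\{k_{p+1},\dots,k_q\}$ and define
$$y_a(s)=\varphi_p\circ\dots\circ\varphi_1(\xi_0),\qquad f_b=\varphi_q\circ\dots\circ\varphi_{p+1},\qquad z_c(s)=(\varphi_\ell\circ\dots\circ\varphi_{q+1})^{-1}(\xi_\ell).$$
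Discard labelings whose function has an empty domain, and skip the combination if some $\Lambda_i$ becomes empty. For a path, we obtain a closure system of path type. For a cycle, it has cycle type, because compositions of increasing convex functions are convex and their inverses are concave.

Given $(a,b,s)$, compute the chain positions before $U_3$ forward from $\xi_0$, and those after $U_3$ backward from $\xi_\ell$. This uses no label in $U_3$. The shape and the fixed labels then give all other positions outside $V_3$. Let $w_{ab}(s)$ be the resulting value of $G_{12}$, or $-\infty$ if a position is undefined. The positions are simple functions of $s$. Hence $w_{ab}$ is a step function with $O(N)$ breakpoints, computable in $O(N\log N)$ time. Define $w_{bc}$ and $w_{ac}$ in the same way, omitting $U_1$ and $U_2$ respectively.

The equation $\Delta_{abc}(s)=0$ says that all relations $\xi_p=\varphi_p(\xi_{p-1})$ can hold simultaneously with the prescribed end values. Since the $\varphi_p$ are injective, the three computations then agree on their common variables. If all three weights are finite, they describe one point $x$, and
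$$w_{ab}(s)+w_{bc}(s)+w_{ac}(s)=G(x).$$
Step 4 is therefore an instance of Lemma 4 with $\lambda=O(N)$.

*Correctness.* Every finite value found is $F(x)$ for a feasible $x$. By Theorem 1, some candidate is optimal. After renumbering the facilities, we may assume that its coordinates are in nondecreasing order. Its shape, labels and vectors occur in Steps 1–3, and it is among the points over which Step 4 optimizes.

*Running time.* Step 2 has $O(N^{m-3T})$ choices. The vector of a split pair is a membership pattern of $O(N)$ simple sets in the plane. There are $O(N^2)$ such patterns, and they can be computed once in $O(N^3)$ time [2]. Step 3 thus has $O(N^{\varepsilon T/2})$ choices. In Step 4 we have $n=O(N^T)$. The expected total is
$$O\big(N^{m-3T}\cdot N^{\varepsilon T/2}\cdot N^3\cdot N^{(3-\varepsilon)T}\big)=O\big(N^{m-\varepsilon T/2+3}\big).$$
Take $\delta=\min\{\varepsilon\gamma/2,\,1/m_0\}$. For $m<m_0$, the claimed bound follows from Theorem 2. □

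**Remark 1** The recent result (T1) is needed only to allow arbitrary traffic. If all $t_{ij}\in\{0,1\}$, the finite edge weights are integers of size $O(N)$. One can then try all triples of weights and detect triangles by Strassen's matrix multiplication. This gives expected time $O(N^{(1-\delta)m+6})$.

**Remark 2** The exponent should not be expected to grow sublinearly in $m$. Given a graph, place vertex $i$ at $A_i=(i,0)$. Turn each edge into an O/D pair with $t_{ij}=1$ and $d_{ij}=\alpha|i-j|$. Since
$$h_{ij}(X,Y)\ge\alpha|i-j|+(1-\alpha)\big(\|A_i-X\|+\|Y-A_j\|\big),$$
a pair is covered exactly when both its points carry facilities. The optimum is therefore $\binom m2$ exactly when the graph has an $m$-clique. Under the Exponential Time Hypothesis, $m$-clique has no $f(m)N^{o(m)}$ algorithm [5]. The same then holds for the location problem with rational data.

## 5 Conclusions and Extensions

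The results of [9] have been strengthened in three respects.

- The bound for two facilities on a tree drops from $O(M^2N^3)$ to $O(M^2N^2\log N)$.
- The finite dominating set extends to every fixed number of facilities and every connected network with straight edges. Its exponent in $N$ is optimal.
- On a segment, an exact randomized algorithm saves a constant fraction of that exponent when $m$ is large.

Algorithm 2 is a complexity result. Its constant $\delta$ is very small and has not been optimized, and neither algorithm has been tested numerically.

We do not know whether Theorem 4 extends to trees. The obstacle is Lemma 5, since on a tree the best entry point can depend on the exit point. It also remains to treat the nearest-facility rule for $m\ge3$ and to determine the best dependence on $M$.

## References

1. Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)
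2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
3. Chan, T.M.: More algorithms for all-pairs shortest paths in weighted graphs. SIAM Journal on Computing **39**, 2075–2089 (2010)
4. Chan, T.M., Cheng, P., Zheng, D.W.: Semialgebraic range stabbing, ray shooting, and intersection counting in the plane. arXiv:2403.12303 (2024)
5. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. Journal of Computer and System Sciences **72**, 1346–1367 (2006)
6. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete & Computational Geometry **4**, 387–421 (1989)
7. Drezner, Z.: On a modified one-center model. Management Science **27**, 848–851 (1981)
8. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete & Computational Geometry **2**, 127–151 (1987)
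9. Körner, M.-C., Mesa, J.A., Perea, F., Schöbel, A., Scholz, D.: A maximum trip covering location problem with an alternative mode of transportation on tree networks and segments. TOP **22**, 227–253 (2014)
10. López-de-los-Mozos, M.C., Mesa, J.A.: To stop or not to stop: a time-constrained trip covering location problem on a tree network. Annals of Operations Research **316** (2022)
11. López-de-los-Mozos, M.C., Mesa, J.A., Schöbel, A.: A general approach for the location of transfer points on a network with a trip covering criterion and mixed distances. European Journal of Operational Research **260**, 108–121 (2017). See also arXiv:1311.4837
12. Matoušek, J.: Computing dominances in $E^n$. Information Processing Letters **38**, 277–278 (1991)
13. Nešetřil, J., Poljak, S.: On the complexity of the subgraph problem. Commentationes Mathematicae Universitatis Carolinae **26**, 415–419 (1985)
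14. Sharir, M., Agarwal, P.K.: Davenport–Schinzel Sequences and Their Geometric Applications. Cambridge University Press (1995)
15. Sharir, M., Zahl, J.: Cutting algebraic curves into pseudo-segments and applications. Journal of Combinatorial Theory, Series A **150**, 1–35 (2017)
16. Shostak, R.: Deciding linear inequalities by computing loop residues. Journal of the ACM **28**, 769–779 (1981)
17. Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science **348**, 357–365 (2005)
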